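# PIECEWISE CONSTANT COOLING OF FERROMAGNETS IN A FIELD: THE OPTIMAL EXPONENT, UNIFORMLY IN THE NUMBER OF SITES

Claude

*Autonomous unpublished manuscript*

We study single spin flip simulated annealing, in continuous time, for ferromagnetic Ising energies on arbitrary finite weighted graphs. We assume that the external fields lie in a fixed compact subinterval of $]0,\infty[$ and that the total coupling at each site is at most $1+2D$ times the field there. These landscapes have difficulty at most $D$, but their critical depth can be proportional to the number $n$ of sites. We show that one piecewise constant triangular schedule, run for $N$ sweeps from any initial state, leaves an expected proportion of wrong spins at most $N^{-1/D+o(1)}$, uniformly in $n$ and in the graph. The same bound holds, at the end of every temperature step, for the transport distance per site to the Gibbs distribution. No schedule, monotone or not, approaches the ground state with a better exponent on this family. Among nondecreasing schedules, a number of steps of order $\log\log N$ is necessary and sufficient for a positive uniform exponent. The proofs rest on an $L^1$ inequality for flips of Fortuin–Kasteleyn clusters and on a one-sided relative entropy.

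AMS *subject classifications.* Primary 60K35, 82C20; secondary 60J27, 65C05, 90C59.

*Key words and phrases.* Simulated annealing, Ising model, triangular cooling schedules, optimal convergence exponent, metastability, relative entropy.

## 1. Introduction.

The convergence of simulated annealing on a fixed finite landscape is well understood. Logarithmic schedules were analysed by Geman and Geman [11] and Hajek [15]. Catoni [2] and Trouvé [24] proved that the best exponent attainable by cooling over a finite horizon is the inverse of the difficulty of the landscape. Cot and Catoni [5] reached this exponent with a piecewise constant geometric schedule which does not depend on the landscape.

In these results the horizon tends to infinity while the state space stays fixed. Cot and Catoni point out that their constants depend crudely on the size of the state space, and that their universal bound begins to hold at a time which depends on the landscape. The applications they have in mind, however, are Ising and Potts models, where there are exponentially many states and each site can be visited only a moderate number of times. One would like to know whether the exponent, and the robustness of the schedule, still mean anything in that regime.

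We show that they do for ferromagnets in a positive field. Assume that the fields lie between two positive constants and that the total coupling at each site is at most $1+2D$ times its field. No other condition is put on the graph or on the degrees. The largest difficulty in this family is exactly $D$. The family contains mean field models and expanders, for which the chain at a fixed low temperature can be trapped for a time exponential in the number $n$ of sites.

Let the inverse temperature grow geometrically from $1/\log N$ to $(\log N)^2$ in $\lceil\log N\rceil$ steps of equal length, with $N$ sweeps in all. Our main result, Theorem 6.3, gives for every initial state

$$\frac1n\sum_v P\big(X_N(v)\text{ differs from the ground state}\big)\le N^{-1/D+o(1)},$$

where the $o(1)$ is uniform over the family, and in particular independent of $n$. The ground state of these models is of course known in advance. Their Gibbs distributions are not explicit, and the theorem also shows that the chain follows them, with the same accuracy per site, at all the temperatures of the schedule. Thus $n^{D+o(1)}$ sweeps give samples which are accurate in total variation. The exponent $1/D$ cannot be improved by any schedule (Theorem 7.1).

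One conclusion of [5] does not survive the passage to large systems. On a family of bounded size and depth, a fixed number of temperatures comes close to the optimal exponent. On our family, a nondecreasing schedule with $o(\log\log N)$ temperatures has uniform exponent zero, whereas $O(\log\log N)$ temperatures give a positive one (Theorems 7.1 and 6.2).

Polynomial time algorithms for ferromagnets on general graphs go back to Jerrum and Sinclair [18]. They work with subgraphs or flip whole clusters; see [8] and [3] for the Swendsen–Wang dynamics in a field. For single spin flips at low temperature, rapid convergence within a phase has been proved on tori, random regular graphs and some other particular models, for suitable initial states or for chains restricted to the phase (see [12], [10], [22]). Annealing itself has been analysed through weak Poincaré inequalities by Huang, Mohanty, Rajaraman and Wu [17], and through discrete transport by He, Jiang, Lei, Wang and Zhang [16], who treat the mean field Ising model at all temperatures. Those two approaches give times polynomial in $n$. Wegener [25] showed on spanning tree problems that cooling can beat every constant temperature.

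Our chain is also the logit dynamics of a coordination game on a network [1]. At small constant noise its speed depends heavily on the network [21]. Kreindler and Young [19] obtained bounds independent of the network when the payoff advantage is large enough for the given noise level. With cooling, any positive advantage suffices; see the remarks after Theorem 6.3.

The main technical obstacle is that the number of temperatures does not grow with $n$. Two consecutive Gibbs distributions are then almost mutually singular, so that one is not a warm start for the other. Moreover, a positive proportion of the system may well be caught in traps, and we must show that the damage does not spread. We prove that the error on the magnetization is bounded by an $L^1$ gradient, a small remainder, and a term *linear* in the relative entropy (Theorem 4.1). We then compare the chain, in the stochastic order, with a Gibbs distribution whose field lags behind the true one. The excess field dissipates the gradient term, and linearity allows Gronwall's lemma to control the rest.

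Several ingredients are borrowed. The gradual revelation of Fortuin–Kasteleyn edges in Section 3 is a localization scheme in the sense of Chen and Eldan [4]. It was used by Chen, Ju, Miao, Yin and Zhang [3] to study variance and entropy under the Swendsen–Wang dynamics; we use it to compare two posterior distributions in a transport norm. Section 4 uses canonical paths [6], [18]. Differentiating an entropy with respect to a moving reference measure is Yau's method [26], and monotone densities are a tool of Peres and Winkler [23]. A monotone comparison with a varying field also appears in Galanis and Štefankovič [10].

## 2. Setting of the problem.

### 2.1. *Ferromagnetic landscapes.*

Let $S$ be a set of $n\ge1$ sites and let $E=\{-1,1\}^S$. An edge is an unordered pair of distinct sites. For $A\subset S$, we write $\sigma^A$ for the configuration $\sigma$ with the spins of $A$ reversed, and $\sigma^v=\sigma^{\{v\}}$. We consider energies

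$$U(\sigma)=-\sum_{\{v,w\}}J_{vw}\sigma_v\sigma_w-\sum_vh_v\sigma_v .$$

Given $D>0$ and $0<\underline h\le\overline h$, let $\mathscr F=\mathscr F(D,\underline h,\overline h)$ be the family of all such energies, on all finite sets $S$, for which

$$(1)\qquad J_{vw}\ge0,\qquad \underline h\le h_v\le\overline h,\qquad \sum_wJ_{vw}\le(1+2D)h_v .$$

For instance, the Ising models with unit couplings and a given uniform field $h>0$, on all graphs of a given maximal degree, lie in one such family. Throughout the paper,

$$L=1+2D,\qquad R=\overline h/\underline h,\qquad \beta_*=\frac1{8L\overline h}.$$

We use the notation $h(A)=\sum_{v\in A}h_v$ and $J(A,A')=\sum_{v\in A,w\in A'}J_{vw}$, and similarly for other weights. If $A$ and $A'$ are disjoint, then $J(A,A')$ is at most $Lh(A)$ and at most $Lh(A')$. Adding these two bounds with weights $1+1/L$ and $1-1/L$ gives

$$(2)\qquad 2J(A,A')-2h(A)\le(L-1)\,h(A\cup A').$$

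The ground state is $\sigma\equiv1$. If $C$ is the set of minus sites of $\sigma$, then $U(\sigma)-\min U\ge2h(C)$. By (2), reversing these sites one at a time never raises the energy above $U(\sigma)+2Dh(C)$. The difficulty of $U$, in the sense of [5], is therefore at most $D$. It equals $D$ for the *dimer*, which has two sites, fields $\underline h$ and coupling $L\underline h$.

### 2.2. *The annealing chain.*

Let $\Phi$ be either the heat bath rule $\Phi(x)=1/(1+e^x)$ or the Metropolis rule $\Phi(x)=\min(1,e^{-x})$. In both cases $\Phi$ is nonincreasing and 1-Lipschitz, and

$$(3)\qquad \Phi(x)=e^{-x}\Phi(-x),\qquad \frac1{1+e^x}\le\Phi(x)\le\min(1,e^{-x}).$$

At inverse temperature $\beta$, the spin at $v$ flips at rate $\Phi(2\beta\sigma_v\phi_v(\sigma))$, where $\phi_v(\sigma)=h_v+\sum_wJ_{vw}\sigma_w$ is the local field. This chain is reversible with respect to $\mu_\beta\propto e^{-\beta U}$. One unit of time, called a sweep, amounts to a Poisson number of attempted flips with mean $n$.

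A schedule with horizon $N$ is a deterministic piecewise continuous function $\beta:[0,N]\to\mathbb R_+$. The corresponding chain is denoted by $(X_t)$. The *geometric schedule* with parameters $\gamma_0>0$, $\rho>1$ and $r\in\mathbb N^*$ is

$$\beta(t)=\gamma_k=\gamma_0\rho^k,\qquad k\frac Nr<t\le(k+1)\frac Nr,\qquad k=0,\dots,r-1 .$$

For this schedule, $\nu_k^x$ denotes the law of $X_{(k+1)N/r}$ when $X_0=x$.

We measure errors by

$$\operatorname{err}(\nu)=\frac1n\sum_v\nu(\sigma_v=-1)$$

and by the transport distance $W(\nu,\mu)$, the least expected number of disagreeing sites in a coupling of $\nu$ and $\mu$. The probability of missing the ground state is at most $n\operatorname{err}(\nu)$, and the total variation distance is at most $W(\nu,\mu)$. The relative entropy is written $H(\nu\mid\mu)$.

### 2.3. *Order and correlation inequalities.*

The *ferromagnet* $(K,b)$, with couplings $K_e\ge0$ and fields $b_v>0$, is the probability distribution

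$$\mu(\sigma)\propto\exp\Big(\sum_{\{v,w\}}K_{vw}\sigma_v\sigma_w+M(\sigma)\Big),\qquad M(\sigma)=\sum_vb_v\sigma_v .$$

We put $d_v=\sum_wK_{vw}$. For $\Lambda\ge1$, we call the ferromagnet *$\Lambda$-admissible* if $d_v\le\Lambda b_v$ for all $v$. In that case (2) holds with $K,b,\Lambda$ in place of $J,h,L$.

We write $\preceq$ for the stochastic order on distributions on $E$. The following facts are classical.

1. (FKG inequality [9].) Under a ferromagnet, any two nondecreasing functions have nonnegative covariance.
2. (GHS inequality [14].) Under the ferromagnet $(K,\theta b)$, the mean of $\sigma_v$ is a concave function of $\theta\ge0$.
3. (Strassen's theorem; see [20].) If $\nu\preceq\nu'$, there is a coupling supported by $\{\sigma\le\sigma'\}$. Consequently $W(\nu,\nu')=\frac12\sum_v(\nu'(\sigma_v)-\nu(\sigma_v))$.
4. (Attractiveness and Holley's comparison; see [20].) The chains of Section 2.2 preserve $\preceq$, and their semigroups preserve monotone functions. If two ferromagnets satisfy $b_v+\sum_wK_{vw}\sigma_w\le b'_v+\sum_wK'_{vw}\sigma_w$ for all $v$ and $\sigma$, then $\mu\preceq\mu'$.

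For $e=\{v,w\}$, let $\chi_e(\sigma)=\mathbf 1\{\sigma_v=\sigma_w\}$. We say that $e$ is satisfied when $\chi_e=1$. The Edwards–Sokal distribution [7] on pairs formed by a configuration and a set of edges is

$$(4)\qquad \mathbb P(\sigma,\omega)\propto e^{M(\sigma)}\prod_{e\in\omega}(e^{2K_e}-1)\chi_e(\sigma).$$

Its first marginal is $\mu$, and we write $\mathbb E$ for its expectation. The connected components of $(S,\omega)$ are called clusters. Given $\omega$, the clusters carry independent spins, and a cluster $C$ has spin $-1$ with probability $1/(1+e^{2b(C)})$. We denote by $\mathscr C^-$ the set of clusters with spin $-1$. This description shows that $\mu_\beta(\sigma_v=-1)\le e^{-2\beta\underline h}$, so that

$$(5)\qquad \operatorname{err}(\nu)\le\frac1nW(\nu,\mu_\beta)+e^{-2\beta\underline h}.$$

## 3. An upper bound for the distance to equilibrium in terms of cluster flips.

In this section and the next, $\mu$ is a $\Lambda$-admissible ferromagnet $(K,b)$, and $\nu=f\mu$ is an arbitrary probability distribution on $E$. Let $\mathscr L$ be the set of functions $F$ such that $|F(\sigma^v)-F(\sigma)|\le2b_v$ for all $\sigma$ and $v$, and put

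$$\|\nu-\nu'\|=\max_{F\in\mathscr L}\big(\nu(F)-\nu'(F)\big).$$

Note that $\pm M\in\mathscr L$.

**PROPOSITION 3.1** (Cluster flip inequality). *We have*

$$\|\nu-\mu\|\le2e^{2\Lambda}\,\mathbb E\sum_{C\in\mathscr C^-}b(C)\,\big|f(\sigma^C)-f(\sigma)\big|.$$

The proof uses the following covariance estimate.

**LEMMA 3.2.** *Let $\pi$ be a ferromagnet with fields $b$ and any couplings, conditioned on a given set of edges being satisfied. For every $F\in\mathscr L$ and every edge $e$,*

$$|\operatorname{Cov}_\pi(F,\chi_e)|\le1,\qquad \pi(\chi_e)\ge\tfrac12 .$$

PROOF. Contracting the given edges turns $\pi$ into a ferromagnet on a smaller set of sites, with the same function $M$. Let $g(\theta)$ be the mean of $\sigma_v$ when the fields are multiplied by $\theta$. Then $g$ is concave, $g(0)=0$ and $g\le1$. Hence $\operatorname{Cov}_\pi(M,\sigma_v)=g'(1)\le1$.

Let $e=\{v,w\}$ and $G=(\sigma_v+\sigma_w)/2$. The four functions $M\pm F$ and $G\pm\chi_e$ are nondecreasing, so

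$$0\le\operatorname{Cov}_\pi(M+F,G-\chi_e)+\operatorname{Cov}_\pi(M-F,G+\chi_e)=2\operatorname{Cov}_\pi(M,G)-2\operatorname{Cov}_\pi(F,\chi_e).$$

Applying this to $F$ and $-F$ proves the first claim. By the FKG inequality, $g$ is nondecreasing and $\pi(\sigma_v\sigma_w)\ge\pi(\sigma_v)\pi(\sigma_w)\ge0$. This proves the second claim. □

PROOF OF PROPOSITION 3.1. Draw $\sigma$ according to $\nu$. Attach to the edges independent exponential clocks of rates $2K_e$. For $0\le s\le1$, let $\omega_s$ be the set of satisfied edges whose clock has rung by time $s$. We write $\mathbf E$ for the expectation in this experiment and work in the filtration of $(\omega_s)$.

As a function of $\sigma$, the likelihood of the observations up to time $s$ is proportional to

$$\ell_s(\sigma)=\exp\Big(-2s\sum_eK_e\chi_e(\sigma)\Big)\prod_{e\in\omega_s}\chi_e(\sigma).$$

The conditional law of $\sigma$ is thus $\nu_s\propto\ell_s\nu$. Define in the same way $\mu_s\propto\ell_s\mu$. This is the ferromagnet $((1-s)K,b)$ conditioned on the edges of $\omega_s$ being satisfied, so Lemma 3.2 applies to it.

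Let $F\in\mathscr L$. The process $\nu_s(F)$ is a martingale. Between jumps, $\mu_s(F)$ has derivative $-\sum_e2K_e\operatorname{Cov}_{\mu_s}(F,\chi_e)$. An edge $e\notin\omega_s$ appears with intensity $2K_e\nu_s(\chi_e)$, and then $\mu_s(F)$ jumps by $\operatorname{Cov}_{\mu_s}(F,\chi_e)/\mu_s(\chi_e)$. For $e\in\omega_s$ the covariance vanishes. The drift of $\mu_s(F)$ is therefore

$$\sum_e2K_e\,\frac{\operatorname{Cov}_{\mu_s}(F,\chi_e)}{\mu_s(\chi_e)}\,\big(\nu_s(\chi_e)-\mu_s(\chi_e)\big).$$

By admissibility, $(2/\Lambda)\sum_e\pm K_e\chi_e$ belongs to $\mathscr L$ for every choice of signs. Together with Lemma 3.2, this bounds the absolute value of the drift by

$$4\sum_eK_e\,|\nu_s(\chi_e)-\mu_s(\chi_e)|\le2\Lambda\|\nu_s-\mu_s\| .$$

Put $\Delta(s)=\mathbf E\|\nu_s-\mu_s\|$. At time $s$, choose a function $F$ which attains $\|\nu_s-\mu_s\|$, and follow it until time 1. We obtain

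$$\Delta(s)\le\Delta(1)+2\Lambda\int_s^1\Delta(s')\,ds'.$$

Gronwall's lemma gives $\|\nu-\mu\|=\Delta(0)\le e^{2\Lambda}\Delta(1)$.

It remains to bound $\Delta(1)$. The measure $\pi=\mu_1$ is $\mathbb P(\,\cdot\mid\omega=\omega_1)$, a product over the clusters $C_1,C_2,\dots$ of $\omega_1$. Let $p_i$ be the probability that $C_i$ has spin $+1$. For $F\in\mathscr L$, let $F_i$ be its conditional mean under $\pi$ given the first $i$ cluster spins. Then

$$F_i-F_{i-1}=\big(\mathbf 1\{C_i\text{ has spin }+1\}-p_i\big)Z_i,$$

where $Z_i$ depends only on the first $i-1$ cluster spins and $|Z_i|\le2b(C_i)$. Multiplying by $f$, integrating first over the spin of $C_i$ and summing over $i$, we get

$$|\operatorname{Cov}_\pi(F,f)|\le2\,\pi\Big(\sum_{C\in\mathscr C^-}b(C)|f(\sigma^C)-f(\sigma)|\Big).$$

Finally, $\nu_1(F)-\pi(F)=\operatorname{Cov}_\pi(F,f)/\pi(f)$, and $\pi(f)$ is the density of the law of $\omega_1$ with respect to the second marginal of $\mathbb P$. Taking the maximum over $F$ and then the expectation ends the proof. □

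## 4. An upper bound in terms of single spin flips and entropy.

We now split the sum of Proposition 3.1 at a threshold $u$ on $b(C)$. Light clusters will be reversed site by site, and heavy clusters will be charged to the entropy. Define

$$\mathscr G_\mu(f)=\sum_v\ \sum_{\sigma:\,\sigma_v=-1}\min\big(\mu(\sigma),\mu(\sigma^v)\big)\,|f(\sigma)-f(\sigma^v)|.$$

Let $u>0$, let $m\ge\max(1,u/\min_vb_v)$ be a real number, and put $\bar d=\max_vd_v$ and

$$\Gamma_0=\exp\min\Big\{2\Lambda u,\ (\Lambda-1)u+4\sqrt{2m\bar d}\,\log_2m\Big\}.$$

**THEOREM 4.1.** *For every $\lambda\in\,]0,1]$,*

$$|\nu(M)-\mu(M)|\le2e^{2\Lambda}\Big(u\,\Gamma_0\,\mathscr G_\mu(f)+\frac1\lambda H(\nu\mid\mu)+2b(S)\,e^{-(2-\lambda)u}\Big).$$

REMARK. The entropy term cannot be omitted. For a metastable phase of a large system, the gradient term is negligible while the left-hand side is of order $n$.

The theorem follows at once from Proposition 3.1 and the next two lemmas.

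**LEMMA 4.2** (Heavy clusters). *We have*

$$\mathbb E\sum_{C\in\mathscr C^-,\,b(C)>u}b(C)\,|f(\sigma^C)-f(\sigma)|\le\frac1\lambda H(\nu\mid\mu)+2b(S)e^{-(2-\lambda)u}.$$

**LEMMA 4.3** (Light clusters). *We have*

$$\mathbb E\sum_{C\in\mathscr C^-,\,b(C)\le u}|f(\sigma^C)-f(\sigma)|\le\Gamma_0\,\mathscr G_\mu(f).$$

PROOF OF LEMMA 4.2. Bound the absolute value by $f(\sigma^C)+f(\sigma)$. For $C\in\mathscr C^-$ we have $\mathbb P(\sigma,\omega)=e^{-2b(C)}\mathbb P(\sigma^C,\omega)$, so the terms $f(\sigma^C)$ contribute at most $b(S)e^{-2u}$.

The other terms contribute $\mathbb E(f\Theta)$, where $\Theta$ is the sum of $b(C)$ over the heavy clusters with spin $-1$. The entropy inequality gives

$$\lambda\,\mathbb E(f\Theta)\le H(\nu\mid\mu)+\log\mathbb E\,e^{\lambda\Theta}.$$

The cluster spins are independent given $\omega$, and $e^x-1\le xe^x$. Hence

$$\log\mathbb E(e^{\lambda\Theta}\mid\omega)\le\sum_{C:\,b(C)>u}e^{-2b(C)}\big(e^{\lambda b(C)}-1\big)\le\lambda\,b(S)\,e^{-(2-\lambda)u}.\qquad\square$$

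PROOF OF LEMMA 4.3. We start with a fact about trees. A tree with at most $m$ vertices can be ordered so that, for every initial segment, the edges leaving that segment are covered by at most $\log_2m$ vertices. This is clear for a single vertex. Otherwise, list first a vertex whose removal leaves components of size at most $m/2$, then list these components one after the other, each being ordered by induction. An edge leaving an initial segment either contains the first vertex or lies in the only partly listed component.

For each $\omega$ and each cluster $C$ with $b(C)\le u$, we have $|C|\le m$. Fix a spanning tree $\mathscr T\subset\omega$ of $C$ and an order as above. If $C\in\mathscr C^-$, join $\sigma$ to $\sigma^C$ by reversing the sites of $C$ in this order.

Fix a transition $\{\xi,\xi^v\}$, named so that $\mu(\xi)\le\mu(\xi^v)$. By the triangle inequality, it is enough to show that the pairs $(\sigma,\omega)$ having a path through this transition have total mass at most $\Gamma_0\mu(\xi)$.

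For such a pair, $C$ is the cluster of $v$ in $\omega$, and $\xi=\sigma^A$ for an initial segment $A$ of $C$. Since $A$ is the set of plus sites of $\xi$ in $C$, the set $\omega$ determines $C$, $A$ and $\sigma$. Write $\omega=\omega'\cup\omega''$, where $\omega'$ consists of the edges satisfied in $\xi$. Then $\omega''$ is the set of edges of $\omega$ between $A$ and $A'=C\setminus A$. By (4),

$$\mathbb P(\sigma,\omega)=\mathbb P(\xi,\omega')\,e^{-2b(A)}\prod_{e\in\omega''}(e^{2K_e}-1).$$

As $\sum_{\omega'}\mathbb P(\xi,\omega')=\mu(\xi)$, we have to prove, for each fixed $\omega'$, that

$$\Sigma:=\sum_{\omega''}e^{-2b(A)}\prod_{e\in\omega''}(e^{2K_e}-1)\le\Gamma_0,$$

the sum running over the sets $\omega''$ which occur with $\omega'$. Put $p_e=1-e^{-2K_e}\le2K_e$.

*First bound.* Open the edges which are not satisfied in $\xi$ independently, with probabilities $p_e$. To each $\omega''$ associate the event that the open edges touching $C$ are exactly those of $\omega''$. On this event, $C$ is the cluster of $v$ in the union of $\omega'$ and the open edges, so $\omega''$ can be recovered. These events are therefore disjoint. The probability of the event associated with $\omega''$ is at least $e^{-2d(C)}\prod_{e\in\omega''}(e^{2K_e}-1)$. Since $d(C)\le\Lambda u$, we get $\Sigma\le e^{2\Lambda u}$.

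*Second bound.* Let $Y=\omega''\cap\mathscr T$. The other edges of $\mathscr T$ are in $\omega'$, so $C$ is the cluster of $v$ in $\omega'\cup Y$. Thus $Y$ determines $C$ and $A$. Summing over all the sets of edges between $A$ and $A'$ which contain $Y$, and using (2), we find

$$\Sigma\le\sum_Ye^{2K(A,A')-2b(A)}\prod_{e\in Y}p_e\le e^{(\Lambda-1)u}\sum_Y\prod_{e\in Y}p_e .$$

By the choice of the order, $Y$ is a disjoint union of $j\le\log_2m$ nonempty stars $Y_1,\dots,Y_j$, each with fewer than $m$ edges. Since $\omega'\cup Y$ connects $C$, we can number them so that $Y_i$ touches the cluster of $v$ in $\omega'\cup Y_1\cup\dots\cup Y_{i-1}$. That cluster has at most $m$ sites.

Put $y=2m\bar d$. Given the previous stars, $Y_i$ is specified by three choices. The first is an edge touching that cluster, and these edges have total weight at most $y$. The second is the end of this edge which is the centre of the star. The third is the set of remaining edges at the centre, and these sets have total weight at most

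$$\sum_{0\le l\le m}\frac{(2\bar d)^l}{l!}\le\sum_{l\ge0}\frac{y^l}{(l!)^2}\le e^{2\sqrt y},$$

because $l!\le m^l$ for $l\le m$. Summing over $j$ and using $1+2y\le e^{2\sqrt y}$, we conclude that

$$\sum_Y\prod_{e\in Y}p_e\le\big(1+2ye^{2\sqrt y}\big)^{\log_2m}\le e^{4\sqrt y\,\log_2m}.\qquad\square$$

## 5. Evolution of the chain during one temperature step.

A change of temperature by a fixed ratio creates a relative entropy of order $n$. We avoid this cost by using the *one-sided entropies*

$$H_-(\nu\mid\mu)=\min_{\tilde\nu\preceq\nu}H(\tilde\nu\mid\mu),\qquad H_+(\nu\mid\mu)=\min_{\tilde\nu\succeq\nu}H(\tilde\nu\mid\mu),$$

where $\mu$ has full support. We put $\mathscr H=\max(H_-,H_+)$, so that $\mathscr H\le H$.

**LEMMA 5.1.** *The following properties hold for $H_-$. They hold for $H_+$ with the order on $E$ reversed.*

(i) *The function $H_-$ is lower semicontinuous in $(\nu,\mu)$.*

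(ii) *The minimizer has a nonincreasing density with respect to $\mu$. This density is positive if $\nu$ has full support.*

(iii) *If $\mu'\preceq\mu$, then $H_-(\nu\mid\mu')\le H_-(\nu\mid\mu)$.*

PROOF. Property (i) follows from compactness, since $H$ is continuous and the relation $\preceq$ is closed.

Let $f\mu$ be the minimizer. If $\sigma\le\sigma'$ and $f(\sigma)<f(\sigma')$, moving a little mass from $\sigma'$ to $\sigma$ respects the constraint and lowers the entropy. If $f$ vanishes somewhere and $\nu$ has full support, mixing in a little of $\nu$ does the same. This proves (ii).

For (iii), Strassen's theorem provides a Markov kernel $Q$ which only moves downwards and satisfies $\mu Q=\mu'$. If $\tilde\nu\preceq\nu$, then $\tilde\nu Q\preceq\nu$ and $H(\tilde\nu Q\mid\mu Q)\le H(\tilde\nu\mid\mu)$. □

Now fix $U\in\mathscr F$, numbers $u\ge1$ and $\lambda\in\,]0,1]$, and a ratio $\rho>1$ such that

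$$(6)\qquad \delta:=(1+L)(\rho-1)\le\tfrac12 .$$

We introduce

$$L'=\frac L{1-\delta},\qquad \kappa=4e^{4L},\qquad z=16LRu,\qquad \varepsilon=e^{-(2-\lambda)u},$$

$$(7)\qquad \Gamma=\exp\min\big\{2L'u,\ (L'-1)u+2\sqrt z\,\log_2z\big\},\qquad \tau=\kappa z\Gamma .$$

**LEMMA 5.2** (Estimate for one step). *Let $\beta\ge\beta_*$, and let $(P_t)$ be the semigroup of the chain at inverse temperature $\beta$. Let $\nu$ have full support, let $w\ge2n\beta\overline h\varepsilon$, and put*

$$y=e^{2\kappa\delta/\lambda}\big(\mathscr H(\nu\mid\mu_{\beta/\rho})+w\big).$$

*Then, for every $t\ge4u\tau$,*

$$\mathscr H(\nu P_t\mid\mu_\beta)+w\le y,\qquad W(\nu P_t,\mu_\beta)\le\frac{2\kappa y}{\lambda\beta\underline h}.$$

PROOF. Put $K=\beta J$, $b=\beta h$, $M=\sum_vb_v\sigma_v$ and $a=1/(8LR)$. Then $a\le\min(1,\min_vb_v)$ and $2b(S)\varepsilon\le w$. Let $\mu^\theta$ be the ferromagnet $(K,\theta b)$, so that $\mu^1=\mu_\beta$.

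For $|\theta-1|\le\delta$, the measure $\mu^\theta$ is $L'$-admissible, with $L'\le2L$ and $\theta\ge1/2$. We apply Theorem 4.1 to it with $m=\max(1,2u/(\beta\underline h))\le z$. Either $m=1$ or $m\bar d\le z/8$, and in both cases $\Gamma_0\le\Gamma$. Since $\kappa u\Gamma=a\tau/2$, we obtain, for every probability distribution $\tilde\nu=f\mu^\theta$,

$$(8)\qquad |\tilde\nu(M)-\mu^\theta(M)|\le\frac{a\tau}2\,\mathscr G_{\mu^\theta}(f)+\frac\kappa\lambda\big(H(\tilde\nu\mid\mu^\theta)+w\big).$$

We shall also use the identity

$$(9)\qquad \frac\partial{\partial\theta}H(\tilde\nu\mid\mu^\theta)=\mu^\theta(M)-\tilde\nu(M).$$

*The change of temperature.* Since $|\phi_v|\le(1+L)h_v$, we have $|\beta\phi_v-(\beta/\rho)\phi_v|\le\delta b_v$. Holley's comparison gives $\mu^{1-\delta}\preceq\mu_{\beta/\rho}\preceq\mu^{1+\delta}$. By Lemma 5.1(iii),

$$(10)\qquad H_\pm(\nu\mid\mu^{1\pm\delta})\le\mathscr H(\nu\mid\mu_{\beta/\rho}).$$

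*The moving reference measure.* Put

$$\eta(t)=\delta e^{-t/\tau},\qquad \psi(t)=H_-\big(\nu P_t\mid\mu^{1-\eta(t)}\big).$$

Fix $t$, write $\eta=\eta(t)$ and $\mu=\mu^{1-\eta}$, and let $\tilde\nu=f\mu$ be the minimizer defining $\psi(t)$. By attractiveness,

$$\psi(t+s)\le H\big(\tilde\nu P_s\mid\mu^{1-\eta(t+s)}\big),\qquad s\ge0,$$

with equality at $s=0$. As $f>0$, the right-hand side is differentiable at $s=0$. Its derivative has one part coming from the dynamics and one coming from the reference measure.

Consider a transition $\{\sigma,\sigma^v\}$ with $\sigma_v=-1$. Let $q^\uparrow$ be $\mu(\sigma)$ times the rate from $\sigma$ to $\sigma^v$, and let $q^\downarrow$ be $\mu(\sigma^v)$ times the reverse rate. The rates are reversible for $\mu^1$, so $q^\downarrow=e^{-2\eta b_v}q^\uparrow$. One of the two rates is at least $1/2$, so $q^\uparrow\ge\frac12\min(\mu(\sigma),\mu(\sigma^v))$. Moreover $1-e^{-2\eta b_v}\ge1-e^{-2\eta a}\ge\eta a$. Therefore

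$$q^\uparrow-q^\downarrow\ge\frac{\eta a}2\min\big(\mu(\sigma),\mu(\sigma^v)\big).$$

Write $f_0=f(\sigma)$ and $f_1=f(\sigma^v)$, so that $f_0\ge f_1$ by Lemma 5.1(ii). The contribution of this transition to the derivative is

$$-(q^\uparrow f_0-q^\downarrow f_1)\log\frac{f_0}{f_1}\le-(q^\uparrow-q^\downarrow)\,f_0\log\frac{f_0}{f_1}\le-(q^\uparrow-q^\downarrow)(f_0-f_1).$$

In total, the dynamics contributes at most $-\frac12\eta a\,\mathscr G_\mu(f)$.

By (9) and (8), the reference measure contributes at most

$$\frac\eta\tau|\mu(M)-\tilde\nu(M)|\le\frac{\eta a}2\,\mathscr G_\mu(f)+\frac{\kappa\eta}{\lambda\tau}\big(\psi(t)+w\big).$$

The gradient terms cancel. It follows that the function

$$t\mapsto(\psi(t)+w)\exp\Big(-\frac\kappa{\lambda\tau}\int_0^t\eta(s)\,ds\Big)$$

has a nonpositive upper right derivative everywhere. Being lower semicontinuous, it is nonincreasing. Thus $\psi(t)+w\le e^{\kappa\delta/\lambda}(\psi(0)+w)$ for all $t$.

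The same argument applies to $H_+(\nu P_t\mid\mu^{1+\eta(t)})$. In that case $f$ is nondecreasing, and the two ends of each transition exchange their roles.

At time $t_0=2u\tau$ we have $\eta(t_0)\le\delta\varepsilon$. By (9), replacing $\mu^{1\pm\eta(t_0)}$ by $\mu_\beta$ changes any relative entropy by at most $2b(S)\delta\varepsilon\le\delta w$. Using (10) and $1+\delta\le e^{\kappa\delta/\lambda}$, we obtain

$$(11)\qquad H_\pm(\nu P_{t_0}\mid\mu_\beta)+w\le y .$$

*Relaxation.* Let $f^\pm\mu_\beta$ be the minimizers in (11), and put $\nu_s^\pm=(f^\pm\mu_\beta)P_s$. By reversibility, their densities are $P_sf^\pm$, which remain monotone. Attractiveness and the FKG inequality give

$$(12)\qquad \nu_s^-\preceq\nu P_{t_0+s}\preceq\nu_s^+,\qquad \nu_s^-\preceq\mu_\beta\preceq\nu_s^+ .$$

Relative entropy decreases along the semigroup, so $H(\nu_s^\pm\mid\mu_\beta)+w\le y$. This proves the first inequality of the lemma.

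Let $F_\pm(s)=\pm(\nu_s^\pm(M)-\mu_\beta(M))\ge0$. Define $q^\uparrow$ as before, now with $\mu=\mu_\beta$, so that $q^\uparrow=q^\downarrow$. Since the densities are monotone,

$$-F_\pm'(s)=\sum_v\sum_{\sigma:\,\sigma_v=-1}2b_v\,q^\uparrow\,\big|P_sf^\pm(\sigma)-P_sf^\pm(\sigma^v)\big|\ge a\,\mathscr G_{\mu_\beta}(P_sf^\pm).$$

Inequality (8) with $\theta=1$ now gives $F_\pm\le-\frac\tau2F_\pm'+\kappa y/\lambda$. For $s\ge t_0$, it follows that

$$F_\pm(s)\le2b(S)e^{-2s/\tau}+\frac{\kappa y}\lambda\le w+\frac{\kappa y}\lambda\le\frac{2\kappa y}\lambda .$$

Finally, add the triangle inequalities for $W$ through $\nu_s^-$ and through $\nu_s^+$. By (12) and Strassen's theorem,

$$2W(\nu P_{t_0+s},\mu_\beta)\le\sum_v\big(\nu_s^+(\sigma_v)-\nu_s^-(\sigma_v)\big)\le\frac{F_+(s)+F_-(s)}{\beta\underline h}.$$

This proves the second inequality. □

## 6. Uniform rate of convergence for geometric schedules.

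Both theorems of this section come from one nonasymptotic estimate.

**PROPOSITION 6.1.** *There is a constant $c\ge2$, depending only on $D$, with the following property. Let $u\ge1$ and $\lambda\in\,]0,1]$. Consider a geometric schedule which satisfies* (6), $\gamma_0\le\beta_*$ *and*

$$\frac Nr\ge c\,R\,u^2\,\Gamma,$$

*where $\Gamma$ is given by* (7). *Then, for all $U\in\mathscr F$, $x\in E$ and $k<r$,*

$$\frac1nW(\nu_k^x,\mu_{\gamma_k})\le R\,(2+\gamma_k\overline h)^{c/\lambda}\,e^{-(2-\lambda)u}.$$

**THEOREM 6.2** (Cooling with a fixed ratio). *There is a constant $c'$, depending only on $D$, with the following property. Let $\beta>0$ and $\zeta\in\,]0,1[$. Take the geometric schedule with $\rho=1+1/(2+2L)$ and $\gamma_{r-1}=\beta$, where $r$ is the least positive integer for which $\gamma_0\le\beta_*$. Then $r\le c'\log(2+\beta\overline h)$. Moreover, if*

$$N\ge\big(R\,(2+\beta\overline h)/\zeta\big)^{c'},$$

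*then for all $U\in\mathscr F$ and $x\in E$,*

$$W(\nu_{r-1}^x,\mu_\beta)\le\zeta n,\qquad \operatorname{err}(\nu_{r-1}^x)\le\zeta+e^{-2\beta\underline h}.$$

REMARKS. (i) Take $\beta=(\log N)/\underline h$ and $\zeta=N^{-1/(2c')}$. For large $N$, this gives an error at most $N^{-1/(2c')}+N^{-2}$ on the whole of $\mathscr F$, with $O(\log\log N)$ steps.

(ii) Replacing $\zeta$ by $\zeta/n$ gives accuracy $\zeta$ in total variation. For fixed $D$, the time needed is polynomial in $n$, $R$, $\beta\overline h$ and $1/\zeta$.

**THEOREM 6.3** (Optimal exponent, uniformly in the number of sites). *Consider a geometric schedule whose parameters depend on the horizon $N$. Assume that $\gamma_0\le\beta_*$ for large $N$ and that, as $N\to\infty$,*

$$\rho\to1,\qquad \log r=o(\log N),\qquad \log(2+\gamma_{r-1})=o(\log N).$$

*Then*

$$\sup_{U\in\mathscr F}\ \max_{x\in E}\ \max_{k<r}\ \frac1nW(\nu_k^x,\mu_{\gamma_k})\le N^{-1/D+o(1)}.$$

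*If in addition $\gamma_{r-1}/\log N\to\infty$, then*

$$\lim_{N\to\infty}-\frac1{\log N}\log\ \sup_{U\in\mathscr F}\ \max_{x\in E}\ \operatorname{err}(\nu_{r-1}^x)=\frac1D .$$

REMARKS. (i) Take $\gamma_0=1/\log N$, $\gamma_{r-1}=(\log N)^2$, and any $r=N^{o(1)}$ such that $r/\log\log N\to\infty$. This schedule satisfies the hypotheses for all $D$, $\underline h$ and $\overline h$ at once. The schedule of Theorem 6.3 in [5] also satisfies them, when time is counted in sweeps, its parameter $\varepsilon$ is less than 1 and $\gamma_0\le\beta_*$.

(ii) With these schedules, $n^{D+o(1)}$ sweeps reach the ground state of any $n$-site landscape of $\mathscr F$ with probability tending to one. Theorem 7.1(i), applied to $\lfloor n/2\rfloor$ independent dimers, shows that the power $D$ cannot be lowered.

(iii) Let neighbours in a graph without isolated vertices receive the payoff $1+g$ if both play $+1$, the payoff 1 if both play $-1$, and nothing otherwise, where $g>0$. The logit dynamics is the heat bath chain with $J_{vw}=(2+g)/4$ on the edges and $h_v=g\deg(v)/4$. Thus (1) holds with $D=1/g$. On graphs of bounded degree, cooling leaves an expected proportion at most $N^{-g+o(1)}$ of the players on the inferior convention. On general graphs $R\le n$, and Theorem 6.2 gives unanimity with high probability in polynomial time.

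PROOF OF PROPOSITION 6.1. We take $c\ge64\kappa L$, so that the step length $t=N/r$ is at least $4u\tau$. In particular $t\ge8u$.

First let $\gamma_k\le\beta_*$. During step $k$, couple the chain with a stationary copy, making equal spins flip together as often as possible. For the current states $\sigma$ and $\sigma'$, put $g_v=2\gamma_k|\phi_v(\sigma)-\phi_v(\sigma')|$. The function $\Phi$ is 1-Lipschitz and satisfies $\Phi(s)+\Phi(-s)\ge1$. Hence a disagreement at $v$ appears at rate at most $g_v$ and disappears at rate at least $1-g_v$. The disagreement probabilities $p_v$ therefore satisfy

$$p_v'\le-p_v+4\gamma_k\sum_wJ_{vw}p_w\le-p_v+\tfrac12\max_wp_w .$$

At the end of the step, $p_v\le e^{-t/2}\le\varepsilon^2$. This proves the proposition for such $k$.

The same coupling bounds the relative entropy. If $\operatorname{Ent}$ denotes the Shannon entropy, then

$$H(\nu_k^x\mid\mu_{\gamma_k})=\operatorname{Ent}(\mu_{\gamma_k})-\operatorname{Ent}(\nu_k^x)+\gamma_k\big(\nu_k^x(U)-\mu_{\gamma_k}(U)\big).$$

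The difference of entropies is at most the entropy of the set of disagreements. This is at most $\sum_v2\sqrt{p_v}$, since a Bernoulli variable of mean $p$ has entropy at most $2\sqrt p$. One flip changes $\gamma_kU$ by at most $1/2$. Hence

$$(13)\qquad H(\nu_k^x\mid\mu_{\gamma_k})\le3n\varepsilon .$$

Now let $\gamma_k>\beta_*$, and let $k_0$ be the last index such that $\gamma_{k_0}\le\beta_*$. Put $w=2n\gamma_k\overline h\varepsilon\ge n\varepsilon/(4L)$. By (13),

$$\mathscr H(\nu_{k_0}^x\mid\mu_{\gamma_{k_0}})+w\le13Lw.$$

The law of the chain has full support at positive times. We may thus apply Lemma 5.2, with this same $w$, to the steps $k_0+1,\dots,k$. We get

$$\frac1nW(\nu_k^x,\mu_{\gamma_k})\le\frac{52\kappa L}\lambda\,R\,\varepsilon\,\exp\Big(\frac{2\kappa\delta(k-k_0)}\lambda\Big).$$

Since $\rho\le2$, we have $\rho-1\le2\log\rho$ and $\rho^{k-k_0}\le2\gamma_k/\beta_*$. Therefore

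$$\delta(k-k_0)\le2(1+L)\log(16L\gamma_k\overline h).$$

The proposition follows for a large enough $c$ depending only on $L$. □

PROOF OF THEOREM 6.2. The bound on $r$ follows from the definitions of $\rho$ and $\beta_*$. Here $\delta=1/2$ and $L'=2L$, so $\Gamma\le e^{4Lu}$. Take

$$\lambda=1,\qquad u=\log\big(R(2+\beta\overline h)^c/\zeta\big)\ge1 .$$

The quantity $r\,cRu^2e^{4Lu}$ is at most a power of $R(2+\beta\overline h)/\zeta\ge2$, with an exponent depending only on $D$. For $c'$ large enough, Proposition 6.1 therefore applies and gives the bound on $W$. The bound on the error follows from (5). □

PROOF OF THEOREM 6.3. Fix $\lambda\in\,]0,1[$ and put

$$u=\frac{1-\lambda}{2D}\log N .$$

Since $\rho\to1$, we have $L'-1\to2D$. Also $\sqrt z\,\log_2z=o(\log N)$. The second term of the minimum in (7) gives $\Gamma\le N^{1-\lambda+o(1)}$, whereas $N/r=N^{1-o(1)}$. Proposition 6.1 thus applies for large $N$. It yields, uniformly in $U$, $x$ and $k$,

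$$\frac1nW(\nu_k^x,\mu_{\gamma_k})\le N^{-(1-\lambda)(1-\lambda/2)/D+o(1)} .$$

Letting $\lambda$ tend to zero proves the first statement. In the second statement, the upper bound on the error follows from (5), and the lower bound is Theorem 7.1(i) below. □

## 7. Lower bounds on the error and on the number of temperature steps.

In this section $\nu_N$ is the law of $X_N$ when $X_0$ is uniformly distributed. By attractiveness, the same lower bounds hold when $X_0\equiv-1$.

**THEOREM 7.1.** (i) *For the dimer, every schedule with horizon $N$, monotone or not, satisfies*

$$\operatorname{err}(\nu_N)\ge\tfrac14(1+DN)^{-1/D}.$$

(ii) *There is a constant $c''$, depending only on $D$, such that for every $N\ge3$ and every nondecreasing schedule with horizon $N$ which takes at most $r$ values,*

$$\sup_{U\in\mathscr F}\operatorname{err}(\nu_N)\ge\exp\big(-c''(\log N)^{r/(r+1)}\big).$$

*In particular, this supremum is $N^{-o(1)}$ when $r=o(\log\log N)$.*

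PROOF. All the fields in this proof are equal to $\underline h$. Rescaling $\beta$, we may assume that $\underline h=1$.

(i) Put $x=4D\beta(t)$ and $x'=(1+1/D)x$. Let $p_-$, $p_0$ and $p_+$ be the probabilities of having two, one and no minus spins at time $t$. The error is $q=p_-+p_0/2$. By (3),

$$q'=-\Phi(x)p_-+\tfrac12\big(\Phi(-x)-\Phi(-x')\big)p_0+\Phi(x')p_+\ge-e^{-x}q+\tfrac12e^{-x'}p_+ .$$

If $q\le1/4$, then $p_+\ge1/2$, and the right-hand side can be negative only when $e^{-x}\le(4q)^D$. If $q>1/4$, the inequality $e^{-x}\le(4q)^D$ holds anyway. In all cases $q'\ge-(4q)^Dq$, that is, $((4q)^{-D})'\le D$. Since $q(0)=1/2$, the claim follows.

(ii) Consider the complete graph on $k\ge2$ sites with couplings $L/(k-1)$, which belongs to $\mathscr F$. Put

$$\ell=\log N,\qquad c_1=2L+3,\qquad \alpha=\frac D{2L},\qquad A=\max\Big(1,\frac5{D\alpha}\Big).$$

We need two estimates, one for falling into the trap and one for staying there.

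Suppose first that the schedule is at most $g\ge1$ up to time $t$. During this period, the chain is dominated by $k$ independent stationary spins with upward rate $\Phi(-2(1+L)g)$ and downward rate $\Phi(2(1+L)g)$. Hence

$$(14)\qquad P(X_t\equiv-1)\ge\big(1+e^{2(1+L)g}\big)^{-k}\ge e^{-c_1kg}.$$

Suppose next that $X_t\equiv-1$ and that the schedule is at least $g'\ge A$ after time $t$. Let $j=\lfloor\alpha(k-1)\rfloor+1\ge\alpha k/2$. As long as there are fewer than $j$ plus spins, all the local fields are at most $-D$. Until it first has $j$ plus spins, the chain is thus dominated by independent spins started at $-1$, with upward rate $p=e^{-2Dg'}$ and downward rate $1/2$. At any given time, each of these spins is $+1$ with probability at most $2p$. The expected number of jumps of this dominating system from $j-1$ to $j$ plus spins before time $N$ is therefore at most

$$Nkp\binom k{j-1}(2p)^{j-1}\le N8^ke^{-D\alpha kg'}\le Ne^{-D\alpha kg'/2}.$$

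This is at most $1/2$ for $k=\lceil A\ell/g'\rceil+1$. As $\alpha<1/4$, the conditional error at time $N$ is then at least $1/4$.

Let $e^{-s}$ be the supremum in the statement. Let $\beta_1\le\dots\le\beta_r$ be the values of the schedule, and put $g_0=A$ and $g_i=\max(\beta_i,A)$. Whenever $g_i>g_{i-1}$, the two estimates apply at the beginning of step $i$, and they give

$$(15)\qquad s\le\log4+c_1\Big(2+\frac{A\ell}{g_i}\Big)g_{i-1}.$$

Also, (14) with $k=2$ and $t=N$ gives $s\le2c_1g_r$.

We take $c''=8c_1A$ and may assume that $s>c''$. Put $Z=s/(4c_1A)>2$. There is a first index $i_1\ge1$ such that $g_{i_1}\ge ZA$. For some $i\le i_1$, we then have $g_i/g_{i-1}\ge Z^{1/r}$ and $g_{i-1}<s/(4c_1)$. Since $\log4\le s/4$, inequality (15) yields

$$s\le\frac s4+\frac s2+c_1A\ell Z^{-1/r}.$$

This means that $Z^{1+1/r}\le\ell$, so that $s\le4c_1A\,\ell^{r/(r+1)}$. □

## 8. Conclusion.

For the ferromagnets satisfying (1), the best exponent for the error per site which can be guaranteed on all landscapes at once is the same as the one which can be guaranteed on each fixed landscape. It is attained by a piecewise constant geometric schedule that uses no information on the graph. At the level of exponents, no network in the family is harder to anneal than a single pair of spins, although its energy barriers may be proportional to its size. The size does affect the number of temperatures, which must grow at least like $\log\log N$.

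The result has limits. The constant $c$ that our proof gives in Proposition 6.1 is exponential in $D$, so the bounds are of little numerical use in weak fields. The sign of the field is used both in the GHS inequality and in the estimate on heavy clusters. Posterior distributions in image restoration have fields of both signs and are not covered. For general fields of both signs, approximating the partition function is as hard as approximately counting independent sets in bipartite graphs [13], so some further hypothesis is to be expected. The argument of Section 5 relies mainly on attractiveness and on inequality (8). It would therefore be of interest to find conditions on the data under which an inequality of that form remains true.
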